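# What Does a Duel Cost? The Minimax Regret of Preference Learning under Constrained Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Borda reward maximization in dueling bandits with $K$ arms, $T$ rounds and $d$ resources, each with budget $B$. The best known regret bound is $\tilde{\mathcal O}\big((\mathrm{OPT}/B+1)K^{1/3}T^{2/3}\big)$, where $\mathrm{OPT}$ is the benchmark value, and it requires a large budget. We show that over instances with $\mathrm{OPT}\le V$, the minimax regret is, up to universal constants,
$$
V\cdot\min\left\{1,\ \Big(\frac{T/V+K\log(1+T/V)}{B}\Big)^{1/3}+\sqrt{\frac{\log(d+1)}{B}}\right\}.
$$
This holds for all $K\ge4$, $d\ge1$ and $2B\le V\le2T$, once $B$ exceeds a universal constant. For fixed $d$, it improves the earlier bound by a factor of order at least $(T/B)^{1/3}$, and of order $(T/B)^{2/3}$ when $\mathrm{OPT}=\Theta(T)$. An efficient primal-dual algorithm attains the rate, and its regret has exponential tails.

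## 1 Introduction

In a multi-armed bandit, each pull gives a noisy measurement of the chosen arm's reward. In a dueling bandit (Yue et al., 2012), the learner chooses two arms and sees only which one won. A common measure of an arm's quality is then its Borda score, the probability of beating a random opponent. Measuring this score requires duels against arms that the learner may have no other reason to play.

When arms consume limited resources, these duels cost more than their lost reward. One duel against an expensive opponent can use a budget that would have paid for many good rounds. Deb and Saha (2023) introduced *Constrained Dueling Bandits* (Constrained-DB) to model this. Their main theorem, in the form published by Deb, Saha and Banerjee (2024), bounds the Borda regret by
$$
\tilde{\mathcal O}\Big(\Big(\frac{\mathrm{OPT}}B+1\Big)K^{1/3}T^{2/3}\Big).\tag{1}
$$
This bound is trivial for $B\le K^{1/3}T^{2/3}$. We know of no later improvement, and of no matching lower bound when $B\ll T$.

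**Informal Problem Setup:** In each round the learner duels two arms or skips. A duel earns the two unobserved Borda scores, and reveals the winner and the resources consumed. Play ends when time or some resource runs out. Regret is measured against the best fixed randomized policy that is feasible in expectation.

### 1.1 Our Contributions

1. **Lower Bounds:** We show that every term in the rate above is necessary, including the factor $\log(1+T/V)$ (Theorem 4.1).
2. **Algorithm and Upper Bound:** We give an algorithm that matches the lower bound up to a constant (Theorem 5.1). It needs no gap or budget assumption. Like the earlier algorithm, it takes the scale of $\mathrm{OPT}$ as input.
3. **Learnability:** Over all instances, regret $o(T)$ is achievable exactly when $B/(K+\log d)\to\infty$. This threshold does not involve $T$ (Corollary 5.1).
4. **Unknown OPT:** Without the scale of $\mathrm{OPT}$, the same rate holds up to a second-order term (Theorem 5.2).

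## 2 Related Works

**Dueling Bandits:** Estimating a Borda score by dueling a uniformly random opponent is standard (see Jamieson et al., 2015). Without constraints, Saha, Koren and Mansour (2021) established the rate $\tilde\Theta(K^{1/3}T^{2/3})$. In their lower bound, good arms can be told apart only by dueling bad ones, and our constructions build on that idea. Later work treats generalized linear preferences (Wu et al., 2023), non-stationarity (Suk and Agarwal, 2024) and multi-way duels (Akash et al., 2026), all without resources. Deb, Ghavamzadeh and Banerjee (2026) study a different constraint, on performance relative to a baseline.

**Constrained Bandits:** With observed rewards, Bandits with Knapsacks has regret $\tilde{\mathcal O}(\sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B})$ (Badanidiyuru et al., 2018). From that work we take multiplicative resource prices and the treatment of time as a resource. Scaling the Lagrangian by $\mathrm{OPT}/B$ follows Agrawal and Devanur (2016). Playing two no-regret learners against each other follows Immorlica et al. (2019). The term $\sqrt{\log d/B}$ is familiar from online packing (Agrawal, Wang and Ye, 2014).

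Our primal learner combines three known tools: the log-barrier (Foster et al., 2016), implicit exploration (Kocák et al., 2014; Neu, 2015), and the freezing of poor arms (Allenberg et al., 2006; Lykouris et al., 2018).

## 3 Preliminaries

### 3.1 Existing Concepts from Dueling Bandits

There are $K\ge2$ arms. Arm $i$ beats arm $j$ with unknown probability $P(i,j)=1-P(j,i)$.

**Definition 3.1 (Borda Score).** $b(i)=\frac1{K-1}\sum_{j\ne i}P(i,j)$.

### 3.2 Our Problem Setup

**Constrained Dueling Bandits.** In round $t$ the learner skips or chooses $(x_t,y_t)\in[K]^2$. After a duel it observes $o_t\sim\mathrm{Ber}(P(x_t,y_t))$ and consumptions $u_t,v_t\in[0,1]^d$ with unknown means $u^*(x_t)$ and $v^*(y_t)$. Given the pair, this feedback has a fixed law and is independent of the past. A skip earns and consumes nothing. Play ends after round $T$, or after the first round in which the total consumption of some resource exceeds $B\le T$.

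**Benchmarks.** Let $\mathcal Q=\{\pi=(p,q)\in\mathbb R_+^K\times\mathbb R_+^K:\|p\|_1=\|q\|_1\le1\}$, and define
$$
\mathrm{OPT}=\max_{(p,q)\in\mathcal Q}\ T\sum_i\big(p(i)+q(i)\big)b(i)
\quad\text{such that}\quad
\sum_i\big(p(i)u^*(i)+q(i)v^*(i)\big)\le\frac BT\mathbf 1 .
$$
Some arm has score at least $1/2$. Giving it mass $B/(2T)$ in both positions shows that $B/2\le\mathrm{OPT}\le2T$.

**Remark 3.1.** Deb and Saha let the learner skip, but write the program with $\|p\|_1=\|q\|_1=1$. When that program is feasible, we call its value $\mathrm{OPT}^{=}$. Clearly $\mathrm{OPT}^{=}\le\mathrm{OPT}$. The two agree if there is a *null arm*, one that loses to every other arm with probability one and consumes nothing. Theorems 4.1 and 5.1 address both benchmarks.

**Regret.** Let $\mathrm{REW}$ be the sum of $b(x_t)+b(y_t)$ over all duels played, and let $\mathrm{REG}=\mathrm{OPT}-\mathrm{REW}$.

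**Additional Notation.** Throughout, $V\in[2B,2T]$ and
$$
\rho=\frac VT,\qquad \mu=\frac BV,\qquad D=\frac1\rho+K\log\Big(1+\frac1\rho\Big),\qquad
\epsilon=\epsilon(V)=\Big(\frac DB\Big)^{1/3}+\sqrt{\frac{\log(d+1)}B}.
$$
Thus $\rho\le2$, $\mu\le1/2$ and $D\ge1$, and $\epsilon(V)$ decreases in $V$. The smallest admissible upper bound on $\mathrm{OPT}$ is $V_*=\max\{\mathrm{OPT},2B\}\le4\,\mathrm{OPT}$.

We index the coordinates of $\pi$ by $a\in\{1,2\}\times[K]$. A vector on $[K]$ is extended by copying it to both positions, so the objective above is $T\langle\pi,b\rangle$. We write $\mathrm{kl}$ for the Bernoulli relative entropy.

## 4 Lower Bounds

**Theorem 4.1.** *There are universal constants $c,B_0>0$ with the following property. Let $K\ge4$, $d\ge1$, $B_0\le B\le T$ and $2B\le V\le2T$. For every algorithm there is an instance with $\mathrm{OPT}\le V$ and*
$$
\mathbb E[\mathrm{REG}]\ge c\,V\min\{1,\epsilon(V)\}.
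$$
*If $V\ge T/K$, the instance can be chosen with $\mathrm{OPT}^{=}=\mathrm{OPT}$.*

The proof, given in Appendix A, rests on two lemmas. In the first, several *candidate* arms have the same reward per unit cost, and only duels against expensive *reference* arms can separate them.

**Definition 4.1 (Template).** A template is an instance that uses one resource, with deterministic costs $c_i\in[0,1]$ that are the same in both positions. Its arms are a set $\mathcal S$ of at least two candidates, a set $\mathcal E$ of references, and possibly a null arm. For some $R\ge1$, its preference matrix $P_0$ and scores $b_0$ satisfy:

- (T1) $b_0(i)=Rc_i$ and $c_i\ge B/(2T)$ for $i\in\mathcal S$.
- (T2) $c_j=1$ and $b_0(j)\le2R/3$ for $j\in\mathcal E$.
- (T3) Each $i\in\mathcal S$ beats every reference with the same probability $\theta_i\in(0,3/4]$, and $\frac{|\mathcal E|}{K-1}\theta_i\ge b_0(i)/4$.

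**Lemma 4.1.** *Given a template, let $\Lambda=\sum_{i\in\mathcal S}1/\theta_i$ and $\Delta=\frac1{10}\min\{1,(\Lambda/B)^{1/3}\}$. For every algorithm, changing at most one $\theta_i$ gives an instance with $\mathrm{OPT}\le1.1RB$ and $\mathbb E[\mathrm{REG}]\ge\Delta RB/11-2$.*

*Proof sketch.* Detecting a relative change $\Delta$ in $\theta_i$ takes about $1/(\Delta^2\theta_i)$ duels against references. A learner either spends about $\Lambda/\Delta^2$ on such duels, or risks losing a fraction of order $\Delta$ of the reward. ∎

For small $\rho$ we apply the lemma with graded probabilities $\theta_i=\rho+\frac{i-1}{K-1}$. The harmonic sum $\Lambda$ is then of order $D$. The second lemma accounts for randomness in consumption, and applies even to a learner that knows the instance.

**Lemma 4.2.** *Let $K\ge4$ and $\zeta=\min\{1/4,\sqrt{\log d/(17B)}\}$. If $\zeta^2B\ge4$, there is an instance with a null arm and $\mathrm{OPT}\le V$ on which every algorithm has $\mathbb E[\mathrm{REG}]\ge\zeta V/16$.*

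## 5 Algorithm and Regret Bound

An arm with a low score can be optimal if it is also cheap. We therefore need to estimate $b(i)$ to within about $\epsilon\sigma_i$, where
$$
\sigma_i=b(i)+\rho .
$$
This takes about $1/(\epsilon^2\sigma_i)$ samples. The next lemma, a consequence of the score inequality for tournaments (Landau, 1953), shows that few arms can need many samples.

**Lemma 5.1.** *Every preference matrix satisfies $\sum_i1/\sigma_i\le2D$.*

To *probe* arm $i$ is to duel it against an opponent drawn uniformly from $[K]\setminus\{i\}$. Let $W_i(n)$ be the number of wins in its first $n$ probes.

---

**Algorithm 1: Metered-PD**

**Input:** $T$, $B$ and $V\in[2B,2T]$. If $\epsilon>1/6$, skip every round.

**Warm start:** Probe each arm $i$ until $W_i(n)+n\rho\ge\epsilon^{-2}$. Let $n_i$ be the number of probes used, and set
$$
f(i)=\frac{n_i}{\mu T},\qquad \psi(\pi)=-\frac1\epsilon\sum_a\log\Big(1+\frac{\pi(a)}{f(a)}\Big).
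$$
Initialize $L_0$, $S_0$ and $A_0$ to zero.

**For iterations** $t=1,\dots,T$, while play continues:

1. Let $\hat b_t(i)$ be the fraction of its probes that arm $i$ has won so far.
2. Let $\lambda_t$ be the distribution on $\{0,\dots,d\}$ with $\lambda_t(j)\propto(1+\epsilon)^{S_{t-1}(j)/2}$.
3. Compute $\pi_t=(p_t,q_t)=\arg\min_{\pi\in\mathcal Q}\{\langle\pi,L_{t-1}\rangle+\psi(\pi)\}$.
4. With probability $\|p_t\|_1$, play the *main duel* $x_t\sim p_t/\|p_t\|_1$, $y_t\sim q_t/\|q_t\|_1$, and observe $u_t,v_t$. Otherwise skip and put $u_t=v_t=0$.
5. Set $c_t(0)=B/T$ and $c_t(j)=u_t(j)+v_t(j)$ for $j\in[d]$. Let $S_t=S_{t-1}+c_t$.
6. Let $h_t$ be zero, except that after a main duel
$$
h_t(1,x_t)=\frac{\sum_{j\ge1}\lambda_t(j)u_t(j)}{p_t(x_t)+f(x_t)},\qquad
h_t(2,y_t)=\frac{\sum_{j\ge1}\lambda_t(j)v_t(j)}{q_t(y_t)+f(y_t)}.
$$
Set $\ell_t=h_t-\mu\hat b_t$ and $L_t=L_{t-1}+\ell_t$.
7. For each arm $i$, advance its meter:
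$$
A_t(i)=A_{t-1}(i)+\epsilon\mu\,\big(p_t(i)+q_t(i)\big)\big(\hat b_t(i)+\rho\big).
$$
Probe $i$ once if $\lfloor A_t(i)\rfloor>\lfloor A_{t-1}(i)\rfloor$.

---

From here on, $t$ counts iterations. Each probe takes an additional round, and the analysis charges for it. Line 3 is a convex program with a separable objective in $2K$ variables.

**Remark 5.1 (Overcoming Challenges).** Exploring at a fixed rate per round can exhaust a small budget. The meters instead spread $\mathcal O(\epsilon B)$ probes according to the reward credited to each arm. An overestimated arm is corrected as it is used, so no union bound over arms or rounds is needed. The shift $f$ in the barrier lets an expensive arm receive probability exactly zero. Finally, both positions draw on one budget, because the even split used by Deb and Saha can waste half of it when one position is free.

**Theorem 5.1.** *There is a universal constant $C$ with the following property. If $\mathrm{OPT}\le V$, then Metered-PD satisfies*
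$$
\mathbb E[\mathrm{REG}]\le C\,V\epsilon(V)=C\,V\left[\Big(\frac{T/V+K\log(1+T/V)}B\Big)^{1/3}+\sqrt{\frac{\log(d+1)}B}\right].
$$
*For every $\delta\in(0,1)$, it also satisfies $\mathrm{REG}\le CV\epsilon(V)\log(e/\delta)$ with probability at least $1-\delta$. Both statements remain true if $\mathrm{OPT}^{=}$ replaces $\mathrm{OPT}$ in the hypothesis and in the regret.*

*Proof sketch.* The full proof is in Appendix B. We analyze the run that completes all $T$ iterations regardless of time and budget. The actual interaction is a prefix of this run. Define:

- $G_t=\sum_{s\le t}\langle\pi_s,\hat b_s\rangle$, the estimated reward.
- $\Gamma_t$, the true reward of the main duels through iteration $t$.
- $N_t$, the number of probes through iteration $t$, including the $N_0=\sum_in_i$ of the warm start.
- $\kappa_t=\sum_{j\ge1}\lambda_t(j)c_t(j)$, the priced cost of the main duel.

We write $\mathcal O_{\rm e}(z)$ for a nonnegative random variable that does not depend on $t$ and has $L^r$ norm at most $C'rz$ for all $r\ge2$, with $C'$ universal. The following lemmas assume $\epsilon\le1/6$ and hold for all $t\le T$ simultaneously.

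**Step 1:** Probing is cheap, and it keeps the estimated reward from overstating the true reward by much.

**Lemma 5.2.** *We have $N_0=\mathcal O_{\rm e}(\epsilon B)$,*
$$
N_t\le\epsilon\mu G_t+\mathcal O_{\rm e}(\epsilon B),\qquad\text{and}\qquad
\Gamma_t\ge(1-2\epsilon)G_t-\mathcal O_{\rm e}(\epsilon V).
$$

**Step 2:** The primal learner's error is of order $\epsilon B$, and it has a good comparator.

**Lemma 5.3.** *On every sample path and for every $\pi\in\mathcal Q$,*
$$
(1-\epsilon)\sum_{s\le t}\kappa_s-(1+2\epsilon)\mu G_t\le\langle\pi,L_t\rangle+7\epsilon B+9N_0 .
$$

**Lemma 5.4.** *There is a random $\pi^\circ\in\mathcal Q$ such that*
$$
\langle\pi^\circ,L_t\rangle\le\frac tT(B-\mu\,\mathrm{OPT})-\frac BT\sum_{s\le t}\lambda_s(0)+\mathcal O_{\rm e}(\epsilon B).
$$

**Step 3:** When play ends, time or some resource is used up. The prices track that resource, so the total priced cost, including time, is at least about $B$. Step 2 then shows that the estimated reward is nearly $\mathrm{OPT}$, and Step 1 transfers this to the true reward. ∎

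Since $\mathrm{REG}\le V$ always holds, Theorems 4.1 and 5.1 determine the minimax regret.

**Corollary 5.1.** *Under the conditions of Theorem 4.1, the minimax expected regret over instances with $\mathrm{OPT}\le V$ is $\Theta(V\min\{1,\epsilon(V)\})$. Taking $V=2T$, the minimax regret over all instances, against either benchmark, is*
$$
\Theta\Big(T\min\Big\{1,\ (K/B)^{1/3}+\sqrt{\log(d+1)/B}\Big\}\Big).
$$

**Remark 5.2 (Comparison).** Fix $d$, which (1) suppresses, and take $V$ of order $\mathrm{OPT}+B$. This is the information supplied by the input $Z$ of the earlier algorithm. Ignoring the logarithms in (1), the ratio of our bound to (1) has order
$$
(D/K)^{1/3}(B/T)^{2/3}\le(B/T)^{1/3},
$$
because $D\le(K+1)T/V\le KT/B$. When $\mathrm{OPT}=\Theta(T)$, we have $D=\Theta(K)$ and the bounds compare as follows.

| Budget | Bound (1) | Minimax regret |
|---|---|---|
| $B=T$ | $K^{1/3}T^{2/3}$ | $K^{1/3}T^{2/3}$ |
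| $B=T^{3/4}$ | $K^{1/3}T^{11/12}$ | $K^{1/3}T^{3/4}$ |
| $B=T^{1/2}$ | trivial | $K^{1/3}T^{5/6}$ |

The input $V$ can itself be learned, by running Metered-PD on short trials.

**Theorem 5.2 (Unknown OPT).** *Let $T\ge3$ and $\epsilon_*=\epsilon(V_*)$. There is an algorithm that knows only $K,d,B,T$ and, for every $\delta\in(0,1)$, satisfies*
$$
\mathrm{REG}\le C\,\mathrm{OPT}\,\big(\epsilon_*\log(e/\delta)+\epsilon_*^2\log^4T\big)
$$
*with probability at least $1-\delta-T^{-2}$. Its expected regret is $\mathcal O\big(\mathrm{OPT}(\epsilon_*+\epsilon_*^2\log^4T)\big)$.*

## 6 Conclusion

We determined the minimax Borda regret of Constrained-DB up to universal constants. For fixed $d$, the fraction of reward lost is of order $(D/B)^{1/3}$, where $D$ measures the cost of estimating all scores to constant relative accuracy.

Three questions remain open. We do not know whether the second term in Theorem 5.2 can be removed. For the weaker benchmark $\mathrm{OPT}^{=}$, we prove tightness only when $V\ge T/K$. Finally, our results do not cover Condorcet scores, for which the right opponent in a probe is itself unknown.

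## Appendix A: Proof of Lower Bounds

We use the standard bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

### A.1 Proof of Lemma 4.1

Costs are deterministic and common to all instances below. We may therefore make the algorithm stop just before any duel that would exceed the budget. This loses at most $2$ in reward, so it suffices to prove regret at least $\Delta RB/11$ for the modified algorithm.

Let $z_i$ be the budget spent on arm $i$, so that $\sum_iz_i\le B$. For $i\in\mathcal S$, let $m_i$ count the duels between $i$ and a reference. Then $m=\sum_{i\in\mathcal S}m_i\le\sum_{j\in\mathcal E}z_j$.

Under $P_0$, every arm satisfies $b_0(i)\le Rc_i$. By (T1), the benchmark can spend the whole budget on any one candidate, so $\mathrm{OPT}=RB$. By (T2), $\mathrm{REG}\ge Rm/3$. If $\mathbb E_0m\ge\Delta B$, we are done.

Otherwise $\sum_{i\in\mathcal S}\theta_i^{-1}(\theta_i\mathbb E_0m_i)<\Delta B$, so some candidate $i$ has
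$$
\theta_i\,\mathbb E_0m_i\le\Delta B/\Lambda .
$$
Let $P_\pm$ replace $\theta_i$ by $(1\pm\Delta)\theta_i$. This multiplies the score of $i$ by $1\pm\Delta'$, where
$$
\Delta'=\frac{|\mathcal E|\theta_i\Delta}{(K-1)b_0(i)}\in[\Delta/4,\Delta].
$$
Reference scores move by at most $\Delta\le R/10$, so they stay below $R$. All other scores are unchanged.

- Under $P_+$, $\mathrm{OPT}=(1+\Delta')RB\le1.1RB$ and $\mathrm{REG}\ge\Delta'R(B-z_i)$.
- Under $P_-$, another candidate gives $\mathrm{OPT}=RB$, and $\mathrm{REG}\ge\Delta'Rz_i$.

Since $\theta_i\le3/4$ and $\Delta\le1/10$, we have $\mathrm{kl}(\theta_i,(1\pm\Delta)\theta_i)\le7\Delta^2\theta_i$. By the chain rule, the laws of the whole interaction satisfy
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le7\Delta^2\theta_i\,\mathbb E_0m_i\le7\Delta^3B/\Lambda\le0.007 .
$$
By Pinsker's inequality and the triangle inequality, $\mathbb P_+$ and $\mathbb P_-$ are within total variation distance $1/4$. Hence $\mathbb E_+z_i-\mathbb E_-z_i\le B/4$, and the two expected regrets sum to at least $\frac34\Delta'RB$. One of them is at least $\frac3{32}\Delta RB\ge\Delta RB/11$. ∎

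### A.2 Proof of Lemma 4.2

Take one null arm, and let every duel between the other arms be a fair coin. These arms have score $b_0=\frac K{2(K-1)}\in[\frac12,\frac23]$. Each pull of one of them, in either position, consumes a fresh vector of independent $\mathrm{Ber}(\mu)$ coordinates. Then $\mathrm{OPT}=b_0V\le V$.

Draw the sequence of consumption vectors in advance. Let $\tau$ be the first index at which some coordinate sum exceeds $B$. Every algorithm has $\mathrm{REW}\le b_0(\tau+1)$.

The hypothesis gives $d\ge2$, $\zeta B\ge16$ and $\zeta V\ge32$. Put $n=\lceil(1-\zeta/2)V\rceil\le V$ and $\gamma=\mathbb P(\mathrm{Bin}(n,\mu)>B)$. We first show that $\gamma\ge1/d$.

Let $\mu'=(1+2\zeta)\mu\le3/4$. The law $\mathrm{Bin}(n,\mu')$ has mean at least $(1+\zeta)B$ and variance at most $3B/2$. By Chebyshev's inequality, it exceeds $B$ with probability at least $1/2$. Data processing gives
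$$
\tfrac12\log(1/\gamma)-\log2\le n\,\mathrm{kl}(\mu',\mu)\le8\zeta^2B .
$$
Thus $\gamma\ge\frac14e^{-16\zeta^2B}\ge e^{-17\zeta^2B}\ge1/d$.

Let $F$ be the event that one of the resources $2,\dots,d$ exceeds $B$ within $n$ pulls. Then $\mathbb P(F)\ge1-(1-1/d)^{d-1}\ge1/2$.

Let $\tau_1$ be the index at which resource $1$ first exceeds $B$. It is independent of $F$, and $\mathbb E\tau_1=(\lfloor B\rfloor+1)/\mu\in[V,V+V/B]$. We have $\tau\le n$ on $F$, and $\tau\le\tau_1$ always. Therefore
$$
\mathbb E\tau+1\le\frac{n+\mathbb E\tau_1}2+1\le V-\frac{\zeta V}4+\frac V{2B}+\frac32\le V-\frac{\zeta V}8 .
$$
The expected regret is at least $b_0\zeta V/8\ge\zeta V/16$. ∎

### A.3 Proof of Theorem 4.1

**Flat template.** Use the preference matrix of Section A.2. Let $\mathcal E$ consist of $\lfloor(K-1)/2\rfloor$ non-null arms, with cost $1$. Let $\mathcal S$ consist of the other non-null arms, with cost $B/V$.

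Put $R=b_0V/B\ge2b_0\ge1$. Conditions (T1) and (T2) follow. Condition (T3) holds because $\theta_i=1/2$, $|\mathcal E|/(K-1)\ge1/3$ and $b_0\le2/3$. Here $\Lambda\ge K-1$. If $\rho>1/4$, then $D\le4+K\log5\le4\Lambda$.

**Graded template.** Suppose $\rho\le1/4$. Let $k=\lfloor K/2\rfloor$ and $\mathcal S=[k]$, and let $\mathcal E$ be the remaining arms, with cost $1$. Duels between references are fair coins. Between two candidates, the larger index always wins. Set $\theta_i=\rho+\frac{i-1}{K-1}\le\frac34$. Since $|\mathcal E|/(K-1)\in[1/2,1]$,
$$
b_0(i)=\frac{i-1}{K-1}+\frac{|\mathcal E|}{K-1}\theta_i\in[\theta_i/2,\,2\theta_i].
$$
This gives (T3). Put $R=3V/(4B)\ge3/2$, which gives (T2). Finally, set $c_i=b_0(i)/R\le1$. Then $c_i\ge\rho/(2R)\ge B/(2T)$, which gives (T1).

The first term of $\Lambda$ is $1/\rho$. Also,
$$
\Lambda\ge\int_0^k\frac{dx}{\rho+x/(K-1)}\ge(K-1)\log\Big(1+\frac1{2\rho}\Big)\ge\frac38K\log\Big(1+\frac1\rho\Big).
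$$
So again $D\le4\Lambda$.

**Combining the bounds.** Both templates have $V/2\le RB\le3V/4$. Lemma 4.1 therefore gives an instance with $\mathrm{OPT}\le V$ and expected regret at least
$$
\frac V{220}\min\Big\{1,\Big(\frac D{4B}\Big)^{1/3}\Big\}-2 .
$$
The first term is $\Omega(B^{2/3})$, so it absorbs the $-2$ once $B_0$ is large.

If $\zeta^2B\ge4$, Lemma 4.2 gives regret $\Omega(V\min\{1,\sqrt{\log(d+1)/B}\})$, and we take the worse of the two instances. If $\zeta^2B<4$ and $B\ge64$, then $\log d<68$. In that case $\sqrt{\log(d+1)/B}\le9(D/B)^{1/3}$, and the first instance suffices.

**The benchmark $\mathrm{OPT}^{=}$.** Only the graded template lacks a null arm. Suppose $\rho\ge1/K$. If $K\le5$, then $D\le5(K-1)$ and the flat template suffices.

If $K\ge6$, make arm $1$ of the graded template null and remove it from $\mathcal S$. Conditions (T1)–(T3) still hold. Since $\theta_2\le3\rho$, the sum $\Lambda$ shrinks by a factor of at most $4$. ∎

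## Appendix B: Proof of Regret Bound

If $\epsilon>1/6$, Theorem 5.1 follows from $\mathrm{REG}\le V$. In Sections B.1–B.5 we assume $\epsilon\le1/6$. By the definition of $\epsilon$,
$$
1\le D\le\epsilon^3B,\qquad\log(d+1)\le\epsilon^2B.\tag{2}
$$
By Minkowski's inequality, $\sum_i\alpha_i\,\mathcal O_{\rm e}(z_i)=\mathcal O_{\rm e}(\sum_i\alpha_iz_i)$ for deterministic $\alpha_i\ge0$. No independence is needed. We also use the following standard fact.

**Lemma B.1.** *Let $\xi_1,\xi_2,\ldots\in[0,1]$ be adapted, with conditional means $m_1,m_2,\ldots$, and let $\eta\in(0,1]$. There is a random variable $X\ge0$ with $\mathbb P(X>x)\le2e^{-x}$ such that, for all $n$,*
$$
\Big|\sum_{k\le n}(\xi_k-m_k)\Big|\le\eta\sum_{k\le n}m_k+\frac X\eta .
$$
*In particular, $X=\mathcal O_{\rm e}(1)$.*

*Proof.* By convexity, the conditional mean of $e^{\pm\eta\xi_k}$ is at most $\exp(m_k(e^{\pm\eta}-1))\le\exp(\pm\eta m_k+\eta^2m_k)$. So the two processes $\exp\big(\pm\eta\sum_{k\le n}(\xi_k-m_k)-\eta^2\sum_{k\le n}m_k\big)$ are supermartingales started at $1$. Let $X$ be the logarithm of their joint supremum, and apply Ville's inequality. ∎

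### B.1 Proof of Lemma 5.1

Sort the scores as $b_{(1)}\le\dots\le b_{(K)}$. Each pair among the lowest $k$ arms contributes $1/(K-1)$ to the sum of their scores. Hence $kb_{(k)}\ge\binom k2/(K-1)$, that is, $b_{(k)}\ge\frac{k-1}{2(K-1)}$. It follows that
$$
\sum_i\frac1{\sigma_i}\le\frac1\rho+\int_0^{K-1}\frac{dx}{\rho+\frac x{2(K-1)}}=\frac1\rho+2(K-1)\log\Big(1+\frac1{2\rho}\Big)\le2D .\qquad\blacksquare
$$

### B.2 Proof of Lemma 5.2

View the probe outcomes of arm $i$ as an infinite i.i.d. $\mathrm{Ber}(b(i))$ sequence. Lemma B.1 with $\eta=\epsilon$ gives $X_i=\mathcal O_{\rm e}(1)$ such that, for all $n$,
$$
(1-\epsilon)n\sigma_i-X_i/\epsilon\le W_i(n)+n\rho\le(1+\epsilon)n\sigma_i+X_i/\epsilon.\tag{3}
$$

**Number of probes.** The increments of $W_i(n)+n\rho$ lie in $[\rho,3]$. Hence
$$
\frac1{3\epsilon^2}\le n_i\le\frac1{\epsilon^2\rho}+1,\tag{4}
$$
and $W_i(n_i)+n_i\rho\le\epsilon^{-2}+3$. With (3), the last inequality gives $n_i\le2(1+X_i)/(\epsilon^2\sigma_i)$. By Lemma 5.1 and (2),
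$$
N_0=\mathcal O_{\rm e}(D/\epsilon^2)=\mathcal O_{\rm e}(\epsilon B).
$$
Each meter advances by at most $3\epsilon\le1/2$ per iteration. So $\hat b_t(i)$ is based on exactly $n_i+\lfloor A_{t-1}(i)\rfloor$ probes. The bound on $N_t$ follows from
$$
N_t-N_0\le\sum_iA_t(i)\le\epsilon\mu(G_t+2V)=\epsilon\mu G_t+2\epsilon B.\tag{5}
$$

**Overestimation.** Define
$$
Z_i(n)=\frac{W_i(n)/n-b(i)}{W_i(n)/n+\rho}<1,\qquad Y_i=\sum_{n\ge1}\big(Z_i(n)-\epsilon\big)_+ .
$$
Fix $z\in(0,1)$ and put $y=b(i)+z\sigma_i/(1-z)$, so that $y\le\sigma_i/(1-z)$. The event $Z_i(n)\ge z$ is the event $W_i(n)/n\ge y$, which is empty if $y>1$. Otherwise, Chernoff's bound and $\mathrm{kl}(y,b(i))\ge(y-b(i))^2/(2y)$ apply. In both cases,
$$
\mathbb P(Z_i(n)\ge z)\le e^{-n\sigma_iz^2/2}.
$$
Thus $\mathbb P((Z_i(n)-\epsilon)_+>z)\le e^{-n\sigma_i\epsilon^2/2}e^{-n\sigma_iz^2/2}$ for all $z>0$.

For $r\ge2$, integrate this tail against $rz^{r-1}dz$, using $\int_0^\infty x^{r/2}e^{-x}dx\le(r/2)^{r/2}$. This gives
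$$
\big\|(Z_i(n)-\epsilon)_+\big\|_r\le\sqrt{\frac r{n\sigma_i}}\;e^{-n\sigma_i\epsilon^2/(2r)}.
$$
The right side decreases in $n$, and its integral over $n\in(0,\infty)$ is $\sqrt{2\pi}\,r/(\epsilon\sigma_i)$. So $Y_i=\mathcal O_{\rm e}(1/(\epsilon\sigma_i))$, and
$$
\sum_iY_i=\mathcal O_{\rm e}(D/\epsilon)=\mathcal O_{\rm e}(\epsilon^2B).
$$

Let $\bar G_t=\sum_{s\le t}\langle\pi_s,b\rangle$. By the definition of the meters,
$$
G_t-\bar G_t=\frac1{\epsilon\mu}\sum_i\sum_{s\le t}\big(A_s(i)-A_{s-1}(i)\big)\,Z_i\big(n_i+\lfloor A_{s-1}(i)\rfloor\big).
$$
The increments that share one value of $\lfloor A_{s-1}(i)\rfloor$ sum to at most $2$. Using $Z\le\epsilon+(Z-\epsilon)_+$ and (5), we get
$$
G_t-\bar G_t\le\epsilon(G_t+2V)+\frac2{\epsilon\mu}\sum_iY_i\le\epsilon G_t+\mathcal O_{\rm e}(\epsilon V).
$$

**True reward.** The increment $\Gamma_s-\Gamma_{s-1}$ lies in $[0,2]$ and has conditional mean $\langle\pi_s,b\rangle$. Lemma B.1 gives $\Gamma_t\ge(1-\epsilon)\bar G_t-\mathcal O_{\rm e}(1/\epsilon)$. Since $1/\epsilon\le\epsilon V$ by (2), the last claim follows. ∎

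### B.3 Proof of Lemma 5.3

Write $w_s=\pi_s+f$, $H_t=\sum_{s\le t}h_s$ and $f_{\min}=\min_af(a)$. By (2) and (4), $\mu f(i)=n_i/T\le1/(\epsilon^2V)+1/T\le1$. Together with the lower bound in (4), this gives
$$
\frac1{f_{\min}}\le3\epsilon^2\mu T,\qquad\mu w_s(a)\le2,\qquad\sum_af(a)=\frac{2N_0}{\mu T}.\tag{6}
$$
By construction, $w_s(a)h_s(a)\in[0,1]$ and $\langle w_s,h_s\rangle=\kappa_s$.

**Regret decomposition.** Let $F_s=\langle\cdot,L_{s-1}\rangle+\psi$, with minimizer $\pi_s$ on $\mathcal Q$, for $s\le T+1$. Let $\mathcal B$ be the Bregman divergence of $\psi$. First-order optimality of $\pi_s$ gives
$$
F_{s+1}(\pi_{s+1})\ge F_s(\pi_s)+\langle\pi_{s+1},\ell_s\rangle+\mathcal B(\pi_{s+1},\pi_s).
$$
Sum over $s\le t$, and use $F_{t+1}(\pi_{t+1})\le F_{t+1}(\pi)\le\langle\pi,L_t\rangle$. We obtain
$$
\sum_{s\le t}\langle\pi_s,\ell_s\rangle\le\langle\pi,L_t\rangle-\psi(\pi_1)+\sum_{s\le t}\Big[\langle\pi_s-\pi_{s+1},\ell_s\rangle-\mathcal B(\pi_{s+1},\pi_s)\Big].\tag{7}
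$$

**Penalty.** Apply Jensen's inequality and (6), then $\log(1+xy)\le\log(1+x)+y$, and finally (2):
$$
-\psi(\pi_1)\le\frac{2K}\epsilon\log\Big(1+\frac1\rho\cdot\frac{3\epsilon^2B}K\Big)\le\frac{2D}\epsilon+6\epsilon B\le7\epsilon B .
$$

**Stability.** Fix $s$ and $a$. Put $z=\epsilon w_s(a)\ell_s(a)$ and $\chi=w_{s+1}(a)/w_s(a)$. By (6), $z\ge-2\epsilon\ge-1/3$. Coordinate $a$ contributes to the bracket in (7) the amount
$$
\frac{z(1-\chi)-(\chi-1-\log\chi)}\epsilon\le\frac{z-\log(1+z)}\epsilon\le\frac{z^2}\epsilon,
$$
where the first step maximizes over $\chi>0$. Since $h_s$ and $\hat b_s$ are nonnegative, we have coordinatewise
$$
(w_s\ell_s)^2\le(w_sh_s)^2+(\mu w_s\hat b_s)^2\le w_sh_s+2\mu w_s\hat b_s .
$$
By (6), the brackets in (7) therefore sum to at most $\epsilon\sum_{s\le t}\kappa_s+2\epsilon\mu G_t+4\epsilon N_0$.

**Bias.** We claim that $H_t(a)\le4\mu T$ for all $t$ and $a$. This quantity increases in iteration $s$ only if $\pi_s(a)>0$. In that case, some coordinate $a'$ in the other position also has $\pi_s(a')>0$.

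Decreasing both coordinates by the same small amount stays in $\mathcal Q$. Optimality of $\pi_s$ thus gives
$$
L_{s-1}(a)+L_{s-1}(a')\le\frac1{\epsilon w_s(a)}+\frac1{\epsilon w_s(a')}\le\frac2{\epsilon f_{\min}} .
$$
Now $L_{s-1}(a)\ge H_{s-1}(a)-\mu T$, $L_{s-1}(a')\ge-\mu T$ and $h_s(a)\le1/f_{\min}$. By (6),
$$
H_s(a)\le(2+6\epsilon+3\epsilon^2)\mu T\le4\mu T,
$$
which proves the claim. Hence $\langle f,H_t\rangle\le8N_0$, and
$$
\sum_{s\le t}\langle\pi_s,\ell_s\rangle=\sum_{s\le t}\kappa_s-\langle f,H_t\rangle-\mu G_t\ge\sum_{s\le t}\kappa_s-8N_0-\mu G_t .
$$
Substituting the penalty, stability and bias bounds into (7) proves the lemma. ∎

### B.4 Proof of Lemma 5.4

Let $\pi^*=(p^*,q^*)$ attain the benchmark. The measure $\omega(x,y)=p^*(x)q^*(y)/\|p^*\|_1$ on pairs has marginals $p^*$ and $q^*$. Since $\mathrm{OPT}\le V$,
$$
\sum_{x,y}\omega(x,y)(\sigma_x+\sigma_y)=\langle\pi^*,\sigma\rangle\le\mathrm{OPT}/T+2\rho\le3\rho.\tag{8}
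$$
Call arm $i$ *good* if $\epsilon X_i\le1/2$, with $X_i$ as in (3). Restrict $\omega$ to pairs of good arms, and let $\pi^\circ$ be the two marginals of the restriction. Then $\pi^\circ\in\mathcal Q$ and $\pi^\circ\le\pi^*$ coordinatewise.

**Reward of the comparator.** For $n\ge n_i$ we have $W_i(n)+n\rho\ge\epsilon^{-2}$. The left inequality in (3) then gives
$$
(1-\epsilon)n\sigma_i\le(1+\epsilon X_i)\big(W_i(n)+n\rho\big).
$$
It follows that $\hat b_s(i)\ge b(i)-\epsilon\sigma_i(1+X_i)$ for all $s$. Consequently,
$$
\langle\pi^\circ,\hat b_s\rangle\ge\sum_{x,y}\omega(x,y)\Big[b(x)+b(y)-\epsilon(\sigma_x+\sigma_y)(1+2X_x+2X_y)\Big].
$$
The sum may run over all pairs, because the bracket is negative whenever $x$ or $y$ is not good. By (8),
$$
\langle\pi^\circ,\hat b_s\rangle\ge\mathrm{OPT}/T-\mathcal O_{\rm e}(\epsilon\rho).\tag{9}
$$

**Cost of the comparator.** Let $\bar h_s(1,i)=\sum_{j\ge1}\lambda_s(j)u^*(i)_j$, and define $\bar h_s(2,i)$ likewise with $v^*$. Feasibility of $\pi^*$ gives
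$$
\langle\pi^\circ,\bar h_s\rangle\le\langle\pi^*,\bar h_s\rangle\le\frac BT\big(1-\lambda_s(0)\big).
$$
Condition on the history before iteration $s$, which determines $f$, $\pi_s$ and $\lambda_s$. Coordinate $a$ is played with probability $\pi_s(a)$. Its priced cost then lies in $[0,1]$ and has mean $\bar h_s(a)$. If $\pi_s(a)>0$, convexity and the inequality $e^x-1\le x/(1-x)$ for $x<1$ give
$$
\mathbb E\big[e^{f(a)h_s(a)}\mid\text{history}\big]\le1+\pi_s(a)\bar h_s(a)\big(e^{f(a)/w_s(a)}-1\big)\le1+f(a)\bar h_s(a)\le e^{f(a)\bar h_s(a)}.
$$
If $\pi_s(a)=0$, then $h_s(a)=0$ and the same final bound holds. By Ville's inequality,
$$
\Xi_a=\max_{0\le t\le T}f(a)\sum_{s\le t}\big(h_s(a)-\bar h_s(a)\big)=\mathcal O_{\rm e}(1).
$$
For a good arm $i$, the right inequality in (3) at $n=n_i$ gives $n_i\sigma_i\ge1/(3\epsilon^2)$. Equivalently, $1/f(i)\le3\epsilon^2\mu T\sigma_i$. Since $\pi^\circ$ is supported on good arms, (8) and $\mu T\rho=B$ give
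$$
\langle\pi^\circ,H_t\rangle-\frac BT\sum_{s\le t}\big(1-\lambda_s(0)\big)\le3\epsilon^2\mu T\sum_a\pi^*(a)\sigma_a\Xi_a=\mathcal O_{\rm e}(\epsilon^2B).
$$
Combining this with (9) and $L_t=H_t-\mu\sum_{s\le t}\hat b_s$ proves the lemma. ∎

### B.5 Proof of Theorem 5.1

**Prices.** Let $M_t=\max_{0\le j\le d}S_t(j)$ and $\Phi_t=\sum_{j=0}^d(1+\epsilon)^{S_t(j)/2}$. Since $c_t(j)\in[0,2]$, we have $\Phi_t\le\Phi_{t-1}(1+\frac\epsilon2\langle\lambda_t,c_t\rangle)$. Also $\Phi_0=d+1$ and $\Phi_t\ge(1+\epsilon)^{M_t/2}$. Taking logarithms and using (2),
$$
\sum_{s\le t}\Big(\kappa_s+\frac BT\lambda_s(0)\Big)=\sum_{s\le t}\langle\lambda_s,c_s\rangle\ge(1-\epsilon)M_t-2\epsilon B .
$$
Lemma 5.3 holds on every sample path, so it applies to the random point $\pi^\circ$. Combine it with Lemma 5.4 and the last display. Using $t\le T$, $B-\mu\,\mathrm{OPT}\ge0$ and $N_0=\mathcal O_{\rm e}(\epsilon B)$, we get
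$$
(1+2\epsilon)\mu G_t\ge\mu\,\mathrm{OPT}+(1-2\epsilon)M_t-B-\mathcal O_{\rm e}(\epsilon B).\tag{10}
$$

**Stopping.** Let $t_*$ be the first $t\in[T]$ such that the warm start and iterations $1,\dots,t$ use more than $T$ rounds, or more than $B$ of some resource. It exists because the warm start takes at least one round.

If time is exceeded, then $S_{t_*}(0)\ge\frac BT(T-N_{t_*})\ge B-N_{t_*}$. If resource $j$ is exceeded, then $S_{t_*}(j)\ge B-2N_{t_*}$. In both cases, Lemma 5.2 gives
$$
M_{t_*}\ge B-2\epsilon\mu G_{t_*}-\mathcal O_{\rm e}(\epsilon B).
$$
Substitute this into (10) and divide by $\mu$. This gives $(1+4\epsilon)G_{t_*}\ge\mathrm{OPT}-\mathcal O_{\rm e}(\epsilon V)$. Since $\mathrm{OPT}\le V$,
$$
G_{t_*}\ge\mathrm{OPT}-\mathcal O_{\rm e}(\epsilon V).\tag{11}
$$
Every iteration before $t_*$ is completed in the actual interaction. By Lemma 5.2 and $\epsilon V\ge2$,
$$
\mathrm{REW}\ge\Gamma_{t_*}-2\ge(1-2\epsilon)G_{t_*}-\mathcal O_{\rm e}(\epsilon V).\tag{12}
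$$
Together, (11) and (12) give $\mathrm{REG}\le\mathcal O_{\rm e}(\epsilon V)$. The moment of order $2$ bounds the expectation. Markov's inequality for the moment of order $2+\log(1/\delta)$ gives the tail bound.

We used only that $\pi^*\in\mathcal Q$ is feasible and has value at most $V$. The proof therefore applies to $\mathrm{OPT}^{=}$ as well. ∎

### B.6 Proof of Theorem 5.2

**Algorithm.** Let $C_1$ be a large universal constant. To *test* a value $V$, put
$$
\alpha=\frac1T\big\lceil C_1T\epsilon(V)^2\log^3T\big\rceil .
$$
Run a fresh copy of Metered-PD with inputs $(\alpha T,\alpha B,\alpha V)$ until its own time or budget ends. Let $G=G_{t_*-1}\ge G_{t_*}-2$ be the estimated reward of the iterations completed within that allowance. This quantity is observable. Accept $V$ if $G\ge\alpha V/4$.

Start from $V=2T$. While $V\ge4B$, test $V$, stopping if it is accepted and halving it otherwise. Let $\phi$ be twice the sum of the values $\alpha$ used. Finally, run Metered-PD with inputs $(1-\phi)(T,B,V)$.

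We may assume that $\epsilon_*^2\log^4T$ is below a small universal constant. Otherwise the theorem follows from $\mathrm{REG}\le\mathrm{OPT}$, whatever the algorithm does.

**One test.** Suppose $V\ge V_*$. The trial has benchmark $\alpha\,\mathrm{OPT}$, the same values of $\rho$ and $D$, and accuracy parameter at most $2/(C_1^{1/3}\log T)$. For large $C_1$, (11) and (12) show that with probability at least $1-2T^{-4}$,
$$
G\ge\alpha\,\mathrm{OPT}-\alpha V/4,\qquad\mathrm{REW}_{\rm trial}\ge G/2-\alpha V/16.\tag{13}
$$

We also need an upper bound on the trial's reward. Write the benchmark as a linear program over measures on pairs with total mass at most $1$. By duality, there are $\nu_0\ge0$ and $\nu\in\mathbb R_+^d$ with $T\nu_0+B\|\nu\|_1=\mathrm{OPT}$ and
$$
b(x)+b(y)\le\nu_0+\langle\nu,u^*(x)+v^*(y)\rangle\qquad\text{for all }x,y.
$$
If $\nu\ne0$, apply Lemma B.1 with $\eta=1/2$ to the variables $\langle\nu,u+v\rangle/(2\|\nu\|_1)$ over all rounds of the trial. They sum to at most $(\alpha B+2)/2$. Since $\alpha B\ge C_1\log2\cdot\log^3T$, with probability at least $1-T^{-4}$ we have
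$$
\mathrm{REW}_{\rm trial}\le\alpha T\nu_0+2\|\nu\|_1(\alpha B+2+4X)\le4\alpha\,\mathrm{OPT}.\tag{14}
$$
If $\nu=0$, (14) is immediate. Under (13) and (14), rejection implies $\mathrm{OPT}<V/2$, and acceptance implies $V\le64\,\mathrm{OPT}$.

**All tests.** There are at most $\log_2T$ tests. By induction and a union bound, with probability at least $1-T^{-2}$ every test satisfies (13) and (14), and $V\ge V_*$ throughout. The final $V$ was either accepted or is below $4B\le8\,\mathrm{OPT}$. Hence $V_*\le V\le64\,\mathrm{OPT}$.

Each trial uses at most $\alpha T$ rounds and at most $\alpha B+2\le2\alpha B$ of each resource. So the allowance of the final run is available. Since $\epsilon(V)\le\epsilon_*$ in every test, $\phi=\mathcal O(\epsilon_*^2\log^4T)\le1/2$.

The final run has benchmark $(1-\phi)\mathrm{OPT}$ and accuracy parameter at most $\sqrt2\,\epsilon_*$. Applying Theorem 5.1 conditionally on the trials and adding $\phi\,\mathrm{OPT}$ proves the tail bound. In expectation, failed tests contribute at most $T^{-2}\mathrm{OPT}\le\epsilon_*\mathrm{OPT}$. ∎
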